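# Least squares is inefficient for convex and monotone functions: a uniform improvement and the sharp minimax constant in Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a convex or monotone function from $n$ equally spaced observations with Gaussian errors of known variance $\sigma^2$, under summed squared error. A simple modification of the least squares estimator is shown to have at most $1-c_0$ times its risk, simultaneously for all functions of the given shape with range at most $V$, once $n$ exceeds a threshold depending on $V/\sigma$. Here $c_0>0$ is a small absolute constant, and the modification does not depend on $V$. We also prove a Pinsker-type theorem for bounded monotone and Lipschitz convex functions. The local and global minimax risks have exact asymptotics, with a constant that we characterize by a canonical white noise problem but do not evaluate. One estimator attains all these bounds. Least squares exceeds them by at least a fixed factor.

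*AMS subject classifications.* Primary 62G08; secondary 62C15, 62C20.

*Key words and phrases.* Convex regression, isotonic regression, efficiency, inadmissibility, minimax constant.

## 1. Introduction

Suppose that we observe
$$y_i=f(i/n)+\sigma Z_i,\qquad i=1,\dots,n,\tag{1.1}$$
where $n\ge3$, the $Z_i$ are independent standard normal, and $\sigma$ is known. The function $f$ is assumed to be nondecreasing (the case $k=1$) or convex (the case $k=2$). The vector $\theta=(f(i/n))_{i\le n}$ then lies in a closed convex cone $K$. The least squares estimator $\hat\theta$, which is also the maximum likelihood estimator, is the projection $\Pi_Ky$. The risk of an estimator $\theta'$ is
$$R(\theta',\theta)=E\|\theta'-\theta\|^2 .$$

For $k=1$ the limit distribution of $\hat\theta$ at a point goes back to Brunk (1970). For $k=2$ it was found by Groeneboom, Jongbloed and Wellner (2001a, b), in terms of the "invelope" of integrated Brownian motion $+\,t^4$. The order of the risk is also known. For bounded $f$ it is $O(n^{1/(2k+1)})$, which is the minimax rate, and for functions with a bounded number of constant or linear pieces, respectively, it is $O(\log n)$. See Zhang (2002), Guntuboyina and Sen (2015), Chatterjee (2016) and Bellec (2018).

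In regular parametric models, the limit theory of maximum likelihood comes with an efficiency theorem. Groeneboom, Jongbloed and Wellner (2001b) took a step in this direction. Their local minimax bounds for convex densities match the limit distribution in its rate and its dependence on $f$, but not in the constant. As far as we know, it has not been decided whether least squares in (1.1) is efficient at the level of constants, even for monotone functions.

Comparisons at a fixed $f$ do not settle this. Smoothing helps if $f$ happens to be smooth, and superefficiency at fixed functions is common in nonparametric problems (Brown, Low and Zhao (1997)). The comparison has to be uniform in $f$.

We show that least squares loses such a comparison at every function. In Section 2 we construct an estimator $\tilde\theta$, depending only on $y$, $k$ and $\sigma$, such that
$$R(\tilde\theta,\theta)\le(1-c_0)\,R(\hat\theta,\theta)\quad\text{for all }\theta\in K\text{ with }\max_i\theta_i-\min_i\theta_i\le V,\tag{1.2}$$
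whenever $\log n\ge C(1+V/\sigma)$. The constants $c_0>0$ and $C$ are absolute. The function may be smooth, piecewise linear or singular, and it may change with $n$.

The estimator makes two small corrections to $\hat\theta$. It flattens $\hat\theta$ on intervals where the curvature of the fit just reaches the noise level, and it bends each linear piece (for $k=1$, it tilts each constant piece). Flattening helps where the fitted curvature is spurious. Where the curvature is real, the knots of $\hat\theta$ are unlikely to lie exactly where it sits, so bending helps. One fixed combination of the two corrections turns out to gain for every $f$.

In Section 3 we determine what an efficient estimator achieves. For bounded monotone or Lipschitz convex $f_0$, the local minimax risk near $f_0$, divided by $n^{1/(2k+1)}$, is asymptotically
$$\kappa_k\,\sigma^{4k/(2k+1)}\int_0^1 f_0^{(k)}(t)^{2/(2k+1)}\,dt .\tag{1.3}$$
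Here $\kappa_k$ is the minimax risk per unit length in a white noise problem built around $t^k/k!$. For $k=2$ this is, up to scale, the parabola underlying the invelope. A single estimator attains (1.3) for all such $f_0$.

The closest earlier results are of three kinds.

First, Stein-type estimators dominate the projection on a polyhedral cone; see Sengupta and Sen (1991) and Meyer and Woodroofe (2000). They shrink the whole fit towards a subspace, and their relative gain vanishes for a fixed function outside that subspace. In the other direction, Chatterjee (2014) proved that least squares over any closed convex set is admissible up to a universal factor.

Second, maximum likelihood is inefficient in parametric change-point models (Ibragimov and Has'minskii (1981)). This is a precedent for (1.2).

Third, sharp minimax asymptotics are known for ellipsoids (Pinsker (1980)) and Besov bodies (Donoho and Johnstone (1998)). Those results use a description of the class by the sizes of coefficients in an orthogonal basis, which our classes do not have.

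## 2. The regression problem: a uniformly better estimator

Throughout, $k\in\{1,2\}$ and $\alpha=k-\frac12$. In this section intervals are sets of consecutive integers. For $x\in\mathbb R^n$ and $k\le j\le n-1$, let
$$\mu_j(x)=x_{j+1}-x_j\quad(k=1),\qquad \mu_j(x)=x_{j-1}-2x_j+x_{j+1}\quad(k=2).$$
Thus $K=\{x:\mu_j(x)\ge0\text{ for all }j\}$.

For $I=[a,b]\subset[1,n]$, put $I^\circ=[a+k-1,b-1]$ and $\|x\|_I=\|x1_I\|$. Let $P_I$ be the orthogonal projection on the vectors that vanish off $I$ and are polynomials of degree less than $k$ on $I$. Put
$$Q_Ix=x1_I-P_Ix,\qquad q_x(I)=\|Q_Ix\|.$$
Then $q_x(I)$ is a seminorm in $x$ and increases with $I$. If $|I|>k$, let $p_I$ be the orthonormal polynomial of degree $k$ on $I$ with positive leading coefficient, extended by zero. Otherwise let $p_I=0$.

The *knots* of $\hat\theta$ are the $j$ with $\mu_j(\hat\theta)>0$. Its *pieces* are the maximal intervals $J$ with no knot in $J^\circ$. Each point lies in at most two pieces.

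The *cells* of $\hat\theta$ are defined from left to right. The first is the shortest interval $I$ starting at $1$ with $q_{\hat\theta}(I)\ge\sigma$. The next is the shortest such interval starting immediately after it, and so on as long as possible. Define
$$b=\sum_{\text{pieces }J}p_J,\qquad s=\sum_{\text{cells }I}\frac{Q_I\hat\theta}{q_{\hat\theta}(I)},\qquad 
\tilde\theta=\Pi_K\big(\hat\theta+\sigma\beta_1b-\sigma\beta_2s\big).\tag{2.1}$$
Finally, let $v(\theta)=\sum_j\min\{\mu_j(\theta)/\sigma,\,1\}$.

**Theorem 1.** *There are absolute constants $\beta_1,\beta_2,C_0>0$ and $c_0\in(0,1)$ such that, in model (1.1), for all $n\ge3$, $\sigma>0$ and $\theta\in K$,*
$$R(\tilde\theta,\theta)\le(1-c_0)R(\hat\theta,\theta)+\sigma^2\{C_0(1+v(\theta))-c_0\log n\}.\tag{2.2}$$

If $\theta$ has range at most $V$, then $v(\theta)\le kV/\sigma$, so (1.2) follows. Some restriction of this kind is necessary. The cone $K$ contains arbitrarily large balls, so its minimax risk is $n\sigma^2$, while $R(\hat\theta,\theta)\le n\sigma^2$ on $K$.

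For the proof we take $\sigma=1$, by scaling. We fix $\theta\in K$ and write $u=\hat\theta-\theta$. The letters $c,C$ denote positive absolute constants that may change from line to line.

For $j\in\mathbb Z$, let $\varphi_j(i)=1\{i>j\}$ if $k=1$ and $\varphi_j(i)=(i-j)_+$ if $k=2$, where $1\le i\le n$. Then $\mu_l(\varphi_j)=1\{l=j\}$. On any interval $I$,
$$x=(\text{a polynomial of degree}<k)+\sum_{j\in I^\circ}\mu_j(x)\varphi_j .\tag{2.3}$$

**Lemma 1.** *Let $I\subset[1,n]$ be an interval.*

*(i) Let $x\in\mathbb R^n$ and $m=|I|^\alpha\sum_{j\in I^\circ}|\mu_j(x)|$. Then*
$$q_x(I)\le m,\qquad \max_I|x_i|\le C|I|^{-1/2}(\|x\|_I+m).$$

*(ii) If $j\in I^\circ$ has distance $d$ from $\mathbb Z\setminus I^\circ$, then $\langle p_I,\varphi_j\rangle\ge c\,d^k|I|^{-1/2}$.*

**Proof.** The sum in (2.3) is at most $|I|^{-1/2}m$ in absolute value on $I$. An affine function $p$ satisfies $\max_I|p|\le C|I|^{-1/2}\|p\|_I$. These two facts give (i).

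Let $\pi$ be the monic orthogonal polynomial of degree $k$ on $I=[a,a']$, extended by zero. Its norm is at most that of $(i-a)^k$ on $I$, hence at most $|I|^{k+1/2}$. For $j\in I^\circ$,
$$\langle\pi,\varphi_j\rangle=\begin{cases}\frac12(j-a+1)(a'-j),&k=1,\\[2pt] \frac1{12}(j-a+1)(j-a)(a'-j)(a'+1-j),&k=2.\end{cases}$$
Indeed, taking $k$th differences in $j$ shows that on $[a-1,a'+k-1]$ the left side is a polynomial of degree $2k$ with the displayed leading coefficient. Orthogonality and the support of $\pi$ give its zeros.

Of the two numbers $j-a-k+2$ and $a'-j$, the smaller is $d$ and the larger is at least $|I|/3$. This gives (ii). □

We next partition $[1,n]$ according to the local scale of $\theta$. Define a measure $\mu$ on $\mathbb Z$ by $\mu_j=\mu_j(\theta)$ for $k\le j\le n-1$, by $\mu_{k-1}=\mu_n=1$, and by $\mu_j=0$ otherwise.

For a dyadic interval $D=(i2^l,(i+1)2^l]$ with $l\ge0$, let $3D$ be the union of $D$ and its two neighbors of the same length. Call $D$ *heavy* if $|D|^\alpha\mu(3D)\ge1$, and *light* otherwise. The parent of a heavy interval is heavy. A light interval that meets $[1,n]$ satisfies $3D\subset[k,n-1]$.

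The *windows* are the maximal light intervals meeting $[1,n]$, together with the heavy singletons in $[1,n]$. They form a nonrandom partition of $[1,n]$, and each has a heavy parent. Let $N$ be their number.

For a window $W$, let $W'$ and $W^+$ be obtained by adding $\lfloor|W|/4\rfloor$ and $\lfloor|W|/2\rfloor$ points on each side, respectively. Put $A_W=1+\|u\|_{W^+}$.

**Lemma 2.** *(i) The lengths of adjacent windows differ by a factor of at most $2$. Consequently $N\ge\log_2n$, each $W^+$ is covered by $W$ and its neighboring windows, and*
$$\sum_WA_W^2\le2N+6\|u\|^2 .$$

*(ii) For every window $W$,*
$$q_\theta(W^+)\le C,\qquad q_{\hat\theta}(W^+)\le CA_W,\qquad \max_{W'}|u_i|\le CA_W|W|^{-1/2}.$$

*(iii) There are random variables $S_W\ge\|P_WZ\|$ with $ES_W^4\le C$ such that*
$$|\langle Z,Q_Wx\rangle|\le CS_W\,q_x(W^+)\quad(x\in K),\qquad |\langle Z,u1_W\rangle|\le CS_WA_W.\tag{2.4}$$

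**Proof.** (i) Suppose that $W_1,W_2$ are adjacent windows with $|W_2|\ge4|W_1|$. The parent $D$ of $W_1$ is heavy and satisfies $3D\subset3W_2$. So $W_2$ is heavy, which is impossible because it is not a singleton. The other statements follow, since $\{n\}$ is a window.

(ii) Singletons are trivial, so let $|W|\ge2$. Since $W$ is light, Lemma 1(i) gives the first bound, and the second follows by the triangle inequality. For $x\in K$, Lemma 1(ii) gives
$$q_x(W^+)\ge\langle p_{W^+},x\rangle\ge c|W|^\alpha\sum_{j\in W'}\mu_j(x).\tag{2.5}$$
The third bound follows from Lemma 1(i), the inequality $|\mu_j(u)|\le\mu_j(\theta)+\mu_j(\hat\theta)$, and (2.5).

(iii) Take
$$S_W=\|P_WZ\|+|W|^{-\alpha}\max_{j\in W^\circ}|\langle Z,Q_W\varphi_j\rangle|,$$
where an empty maximum is zero. The second term is at most
$$\|P_WZ\|+|W|^{-1/2}\max_l\Big|\sum_{i\in W,\,i>l}Z_i\Big|,$$
so Doob's inequality gives $ES_W^4\le C$. The first inequality in (2.4) follows from (2.3) and (2.5). For the second, write $u1_W=P_Wu+Q_W\hat\theta-Q_W\theta$ and use (ii). □

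We shall use the vectors
$$\omega_{j,t}=\varphi_{j-t}-2\varphi_j+\varphi_{j+t},\qquad t=1,2,\dots.$$
For $k=1$ this is $1_{(j-t,j]}-1_{(j,j+t]}$. For $k=2$ it is the tent $(t-|i-j|)_+$.

**Lemma 3.** *We have $E\|u\|^2\le CN$ and*
$$c(N-10)\le E\langle Z,u\rangle\le CN.$$
*Moreover, $E\|b\|^2+E\|s\|^2\le CN$.*

**Proof.** The projection inequality gives $\|u\|^2\le\langle Z,u\rangle$. By Lemma 2 and Cauchy–Schwarz,
$$E\langle Z,u\rangle\le CN^{1/2}(N+E\|u\|^2)^{1/2}.$$
Together these give the two upper bounds.

By Stein's identity, $E\langle Z,u\rangle$ equals $k$ plus the expected number of knots (Meyer and Woodroofe (2000)). Now $\|b\|^2$ is at most twice the number of pieces. Also $\|s\|^2$ is the number of cells, and each cell contains a knot. This proves the last assertion.

For the lower bound we construct a feasible perturbation of $\theta$. Let $\mathcal H$ be the set of those parents of windows that have length at most $n/5$. Then $|\mathcal H|\ge(N-10)/2$. For $D\in\mathcal H$, put
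$$w_D=\frac1{|D|^\alpha\mu(3D)}\sum_{j\in3D}\mu_j\,\omega_{j,5|D|}.$$

At least one of the two intervals of length $|D|$ adjacent to $3D$ lies in $[1,n]$. On it, all the $\omega_{j,5|D|}$ have the same sign and absolute value at least $|D|^{k-1}$. Hence $\|w_D\|\ge1$.

Also, $w_D$ is bounded by $C|D|^{-1/2}$ and supported within distance $6|D|$ of $D$. For each length $2^l|D|$ with $l\ge0$, this support meets only boundedly many supports belonging to intervals of that length. Therefore
$$\Big\|\sum_{D\in\mathcal H}|w_D|\Big\|^2\le C\sum_{D\in\mathcal H}\sum_{l\ge0}2^{-l/2}\le C|\mathcal H|.\tag{2.6}$$

Fix $j$. The intervals $D\in\mathcal H$ with $j\in3D$ fall into three classes, according to which third of $3D$ contains $j$. Within a class the lengths are distinct and the sets $3D$ are nested. Along a class, $|D|^\alpha\mu(3D)$ therefore starts at a value of at least $1$ and grows by a factor of at least $2^\alpha$ at each step. Thus
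$$\sum_{D\in\mathcal H:\,j\in3D}\frac1{|D|^\alpha\mu(3D)}\le\frac3{1-2^{-1/2}}<11.$$

Put $w=\epsilon\sum_D1\{\langle Z,w_D\rangle>0\}\,w_D$. The last bound shows that $\theta+w\in K$ if $0<\epsilon\le1/22$. The optimality of $\hat\theta$ and (2.6) now give
$$2E\langle Z,u\rangle\ge E\{2\langle Z,w\rangle-\|w\|^2\}\ge\big(\epsilon\sqrt{2/\pi}-C\epsilon^2\big)|\mathcal H|.$$
A small absolute $\epsilon$ finishes the proof. □

The next lemma says that there are always many cells to flatten.

**Lemma 4.** *The number $\hat N$ of cells satisfies $E\hat N\ge cN-C$.*

**Proof.** Let $M$ be a large integer, to be chosen below, and assume $N\ge\max(M,20)$. Group the windows into at most $2N/M$ blocks, each consisting of at most $M$ consecutive windows. Call a block $B$ *flat* if $q_{\hat\theta}(B)<1$.

A block that is not flat contains the right endpoint of a cell. Such blocks therefore contain at most $M\hat N$ windows in all. By (2.4), Lemma 3 and Hölder's inequality, their contribution to $E\langle Z,u\rangle$ is at most
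$$C(ME\hat N)^{1/4}\Big(\sum_WES_W^4\Big)^{1/4}\Big(\sum_WEA_W^2\Big)^{1/2}\le C(ME\hat N)^{1/4}N^{3/4}.$$

On a flat block, write
$$u1_B=(P_B\hat\theta-\theta1_B)+Q_B\hat\theta .$$
The first term lies in a nonrandom space of dimension at most $3$ and has norm at most $1+\|u\|_B$. By Cauchy–Schwarz, these terms contribute at most $CNM^{-1/2}$.

For the second term, (2.4) gives
$$\langle Z,Q_B\hat\theta\rangle\le\sum_{W\subset B}S_W\big\{\|Q_B\hat\theta\|_W+Cq_{\hat\theta}(W^+)\big\}.$$
Unless $W$ is the first or last window of $B$, we have $q_{\hat\theta}(W^+)\le\|Q_B\hat\theta\|_{W^+}$. For these windows, the squares of the expressions in braces sum to at most $C$ in each flat block. The first and last windows form a nonrandom family of at most $4N/M$ windows, and for them the expression in braces is at most $CA_W$. By Cauchy–Schwarz, each of the two families contributes at most $CNM^{-1/2}$.

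Lemma 3 now yields
$$cN\le CNM^{-1/2}+C(ME\hat N)^{1/4}N^{3/4}.$$
For a sufficiently large absolute $M$, this implies $E\hat N\ge cN$. The constant $C$ in the statement covers $N<\max(M,20)$. □

We now show that knots rarely fall very near a given point. This is a uniform finite-sample relative of Corollary 1(ii) of Groeneboom, Jongbloed and Wellner (2001a), which says that a fixed point is almost surely not a knot in the white noise problem. Let $T$ be the set consisting of the knots of $\hat\theta$ and the points $k-1$ and $n$.

**Lemma 5.** *For all $A\ge1$ and $\epsilon>0$ there are $\delta>0$ and $L\ge1$, depending only on $A$ and $\epsilon$, with the following property. For every window with $|W|\ge L$ and every $\tau\in W$,*
$$P\{A_W\le A,\ \operatorname{dist}(\tau,T)\le\delta|W|\}\le\epsilon .$$

**Proof.** We use only $t\le|W|/8$ and $|j-\tau|\le|W|/8$. Then $j\notin\{k-1,n\}$, and $\omega_{j,t}$ is supported in $W'$. Its norm $h_t$ does not depend on $j$, and
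$$h_t^2\ge\tfrac23t^{2\alpha},\qquad \|\omega_{j,t}\|_1\le2t^k,\qquad\|\omega_{j,t}\|_\infty\le t^{k-1}.\tag{2.7}$$

If $j$ is a knot, then $\hat\theta+\eta\,\omega_{j,t}\in K$ for small $\eta>0$, so $\langle y-\hat\theta,\omega_{j,t}\rangle\le0$. If also $A_W\le A$, Lemma 2(ii) gives
$$\langle Z,\omega_{j,t}\rangle\le\langle u,\omega_{j,t}\rangle\le CA\,(t/|W|)^{1/2}h_t .\tag{2.8}$$

Choose a negative power $\zeta\le1/64$ of $2$ such that the right side of (2.8) is at most $h_t$ for $t\le\zeta|W|$. Put $t_l=\zeta^l|W|$ for $l=1,\dots,m$. These are integers if $|W|\ge L:=\zeta^{-m}$.

By (2.7), the standard normal variables $X_l=\langle Z,\omega_{\tau,t_l}\rangle/h_{t_l}$ have pairwise correlations at most $3\zeta^{1/2}\le1/2$. Slepian's inequality gives, for independent standard normal $\xi_l$,
$$P\Big\{\max_lX_l\le2\Big\}\le P\Big\{\xi_0+\max_{1\le l\le m}\xi_l\le2\sqrt2\Big\}.$$
Fix $m$ so that this is at most $\epsilon/2$.

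For $r\le t$ we also have
$$E\max_{|j-\tau|\le r}|\langle Z,\omega_{j,t}-\omega_{\tau,t}\rangle|\le C(r/t)^{1/2}h_t.\tag{2.9}$$
For $k=1$, the inner product is a combination of three partial sums of at most $r$ terms, and Doob's inequality applies. For $k=2$, sum the increments in $j$, using $\|\omega_{j+1,t}-\omega_{j,t}\|=\sqrt{2t}$.

By Markov's inequality, we can choose $\delta\le\zeta^m$ so that, with probability at least $1-\epsilon/2$, the maximum in (2.9) with $r=\delta|W|$ is at most $h_t$ for all $t=t_1,\dots,t_m$. If this happens together with the event in the lemma, (2.8) gives $\max_lX_l\le2$. □

The first-order gain from bending is
$$G=-\langle b,u\rangle=\langle b,\theta\rangle=\sum_{\text{pieces }J}\ \sum_{j\in J^\circ}\mu_j\langle p_J,\varphi_j\rangle.\tag{2.10}$$
All terms are nonnegative by Lemma 1(ii). Let $\hat N_1$ be the number of cells with $q_\theta(I)>1/2$. These are the cells on which flattening may do harm.

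**Lemma 6.** *For every $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon$, such that*
$$E\hat N_1\le\epsilon N+C_\epsilon\{EG+v(\theta)\}.$$

**Proof.** Choose an integer $M\ge2$ with $5/(M-1)\le\epsilon/2$. Call an interval *long* if it meets more than $M$ windows. A long interval contains at least $M-1$ windows. So there are at most $N/(M-1)$ long cells and at most $2N/(M-1)$ long pieces.

A piece contains no cell, so it meets at most two cells. Hence all but at most $\epsilon N/2$ cells are not long and meet no long piece.

For $k\le j\le n-1$, let $W(j)$ be the window containing $j$, and put
$$\nu_j=\min\{1,\ \mu_j|W(j)|^\alpha\}.$$
Every window has $\nu$-mass at most $1$.

If an interval $I$ is not long, then $|I|\le2^M|W(j)|$ for every $j\in I$. If in addition $q_\theta(I)>1/2$, Lemma 1(i) gives $\nu(I^\circ)\ge\eta:=2^{-M\alpha-1}$. Therefore
$$\hat N_1\le\frac{\epsilon N}2+\frac1\eta\sum\{\nu_j:\ j\text{ lies in no long piece}\}.\tag{2.11}$$

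Take $A\ge1$, and take $\delta$ and $L$ from Lemma 5, applied with probability $A^{-2}$. Writing $W=W(j)$, we split the sum in (2.11) into four parts.

1. The terms with $|W|<L$ sum to at most $L^\alpha v(\theta)$.
2. The terms with $A_W>A$ have expected sum at most $\sum_WP\{A_W>A\}\le CN/A^2$.
3. The terms with $|W|\ge L$, $A_W\le A$ and $\operatorname{dist}(j,T)\le\delta|W|$ have expected sum at most $N/A^2$.
4. Each remaining $j$ belongs to $J^\circ$ for a piece $J$ with $|J|\le2^M|W|$. Its distance from $\mathbb Z\setminus J^\circ$ is $\operatorname{dist}(j,T)>\delta|W|$. By Lemma 1(ii), its term in (2.10) is at least $c\,\delta^k2^{-M/2}\nu_j$. So these terms sum to at most $C\delta^{-k}2^{M/2}G$.

Choosing $A$ with $(C+1)/A^2\le\eta\epsilon/2$ proves the lemma. □

**Proof of Theorem 1.** The contribution of a cell $I$ to $\langle s,u\rangle$ is at least $q_{\hat\theta}(I)-q_\theta(I)$. It is also at least $-\|u\|_I$. Use the first bound when $q_\theta(I)\le1/2$ and the second otherwise. This gives
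$$\langle s,u\rangle\ge\tfrac12(\hat N-\hat N_1)-\hat N_1^{1/2}\|u\|.$$

Now apply $\hat N_1^{1/2}\|u\|\le\epsilon\|u\|^2+\hat N_1/(4\epsilon)$ with a small absolute $\epsilon$. Lemmas 3 and 4 give
$$E\langle s,u\rangle\ge cN-C-CE\hat N_1 .$$
By Lemma 6, there are then absolute constants $c_1,\lambda>0$ such that
$$E\langle s,u\rangle+\lambda EG\ge c_1N-C(1+v(\theta)).$$

The left side equals $-E\langle g,u\rangle$, where $g=\lambda b-s$. By Lemma 3, $E\|g\|^2\le C_1N$. Take $\beta_2=c_1/C_1$ and $\beta_1=\lambda\beta_2$. Projection on $K$ does not increase the distance to $\theta$, so
$$R(\tilde\theta,\theta)\le E\|u+\beta_2g\|^2\le R(\hat\theta,\theta)-\frac{c_1^2}{C_1}N+C(1+v(\theta)).$$
Since $N\ge cR(\hat\theta,\theta)$ and $N\ge\log_2n$, this proves (2.2). □

It follows that no prior on a class of bounded range has a posterior mean close to the least squares estimator, on the scale of the estimation error.

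**Corollary 1.** *Suppose that $c_0\log n\ge C_0(1+kV/\sigma)$. Give $\theta$ any prior with finite second moment on the members of $K$ with range at most $V$, and let $\bar\theta$ be the posterior mean. Then, under the joint law of $\theta$ and $y$,*
$$E\|\hat\theta-\bar\theta\|^2\ge c_0\,E\|\hat\theta-\theta\|^2 .$$

**Proof.** The left side is the difference between the Bayes risks of $\hat\theta$ and $\bar\theta$. The Bayes risk of $\bar\theta$ is at most that of $\tilde\theta$. □

## 3. The white noise problem: the sharp constant

Put $\gamma=2/(2k+1)$, so that $(\alpha+1)\gamma=1$. For real $s$ and $t$, let $\varphi_s(t)=1\{t>s\}$ if $k=1$ and $\varphi_s(t)=(t-s)_+$ if $k=2$. For a finite positive measure $\mu$ on $[0,1]$, write $f_\mu=\int\varphi_s\,d\mu(s)$.

Let $\mathcal F(V)$ consist of the functions $p+f_\mu$ on $[0,1]$, where $p$ is a polynomial of degree less than $k$ and $\mu$ has mass at most $V$. Thus $V$ bounds the increase of $f$ when $k=1$, and the increase of $f'$ when $k=2$.

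Let $\mathcal G(a)$ consist of the $f_\mu$ for which $\mu$ has mass $a$ and, if $k=2$, first moment $a/2$. Up to null sets, these are the restrictions to $[0,1]$ of the monotone, respectively convex, functions on $\mathbb R$ that equal $at^k/k!$ outside $[0,1]$. The set $\mathcal G(a)$ is compact in $L^2[0,1]$. Let $r(a)$ be the minimax risk over $\mathcal G(a)$, under squared $L^2$ loss, when $f$ is observed in white noise of level $1$.

In model (1.1), write
$$\mathcal R_n(\theta',f)=n^{-\gamma/2}R\big(\theta',(f(i/n))_{i\le n}\big).$$
For $f_0=p_0+f_{\mu_0}\in\mathcal F(V)$, let $f_0^{(k)}$ be the density of the absolutely continuous part of $\mu_0$. Put
$$\Gamma(f_0)=\int_0^1\big(f_0^{(k)}\big)^\gamma,\qquad U_\eta=\{f\in\mathcal F(V):\|f-f_0\|_{L^1}\le\eta\}.$$

**Theorem 2.** *The limit $\kappa=\kappa_k=\lim_{a\to\infty}r(a)/a^\gamma$ exists and lies in $(0,\infty)$. For fixed $\sigma>0$ the following hold in model (1.1).*

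*(i) For all $V>0$, $f_0\in\mathcal F(V)$ and $\eta>0$,*
$$\liminf_{n\to\infty}\ \inf_{\theta'}\ \sup_{f\in U_\eta}\mathcal R_n(\theta',f)\ge\kappa\sigma^{2-\gamma}\Gamma(f_0).$$

*(ii) There are estimators $\theta^*$ with values in $K$, depending only on $y$, $k$, $n$ and $\sigma$, such that for all $V>0$ and $f_0\in\mathcal F(V)$,*
$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{f\in U_\eta}\mathcal R_n(\theta^*,f)=\kappa\sigma^{2-\gamma}\Gamma(f_0),$$
$$\lim_{n\to\infty}\ \sup_{f\in\mathcal F(V)}\mathcal R_n(\theta^*,f)=\lim_{n\to\infty}\ \inf_{\theta'}\sup_{f\in\mathcal F(V)}\mathcal R_n(\theta',f)=\kappa\sigma^{2-\gamma}V^\gamma .$$

*(iii) The same estimators satisfy, for every $V>0$,*
$$\limsup_{n\to\infty}\ \sup_{\theta\in K,\ v(\theta)\le V}\ \frac{R(\theta^*,\theta)}{R(\hat\theta,\theta)}\le1-c_0 .$$

We use two standard facts. The first is scaling. On an interval of length $\ell$, with mass $a$ and noise level $\sigma$, the minimax risk corresponding to $r(a)$ is
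$$\sigma^2\,r(a\ell^\alpha/\sigma).\tag{3.1}$$
This follows from the map $f\mapsto\sqrt\ell f(\ell\,\cdot)/\sigma$.

The second is that, in white noise, the minimax risk of a product of compact sets in orthogonal subspaces is the sum of their minimax risks. This is a consequence of the minimax theorem; see Johnstone (2019), Chapter 4.

Products arise as follows. Place measures on consecutive intervals, each with prescribed mass and, if $k=2$, prescribed first moment. Let $\mu$ be their sum. On each interval, $f_\mu$ is then a fixed polynomial plus the contribution of the measure on that interval. The resulting functions thus form a product set. We call this construction *gluing*.

**Lemma 7.** *As $a\to\infty$, the ratio $r(a)/a^\gamma$ tends to $\kappa=\sup_{a>0}r(a)/a^\gamma\in(0,\infty]$.*

**Proof.** By (3.1), $\rho(L)=r(L^{1/\gamma})$ is the minimax risk for mass $L$ on an interval of length $L$. Gluing the classes for $L_1$ and $L_2$ gives a subset of the class for $L_1+L_2$. Hence
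$$\rho(L_1+L_2)\ge\rho(L_1)+\rho(L_2).$$
Since $\rho>0$, Fekete's lemma applies. □

**Proof of Theorem 2(i), and finiteness of $\kappa$.** Partition $[0,1]$ into $m$ intervals $B$ of equal length. For a measure $\mu$, put
$$\Gamma_m(\mu)=\sum_B\{\mu(B)m^{-\alpha}\}^\gamma=\frac1m\sum_B\{m\mu(B)\}^\gamma.$$
By Jensen's inequality, $\Gamma_m(\mu_0)\ge\Gamma(f_0)$.

On the closure of each $B$, take all measures of mass $\mu_0(B)$, with barycenter at the midpoint if $k=2$. Glue these and add $p_0$. The resulting class $\mathcal P$ lies in $\mathcal F(V)$. It is within $L^1$ distance $V/m$ of $f_0$, because $\|\varphi_s-\varphi_{s'}\|_{L^1}\le|s-s'|$. Fix $m$ with $V/m<\eta$.

At noise level $\sigma/\sqrt n$, the minimax risk over $\mathcal P$, multiplied by $n^{1-\gamma/2}$, is
$$n^{-\gamma/2}\sigma^2\sum_Br\big(\mu_0(B)m^{-\alpha}\sqrt n/\sigma\big)\longrightarrow\kappa\sigma^{2-\gamma}\Gamma_m(\mu_0).\tag{3.2}$$

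Average the white noise observation over the intervals $((i-1)/n,i/n]$. This produces model (1.1) with regression function $\bar f(t)=n\int_{t-1/n}^tf$, where $f=p_0$ to the left of $0$. Since $\varphi_s(t-h)=\varphi_{s+h}(t)$, we have $\bar f\in\mathcal F(V)$.

The members of $\mathcal P$ have uniformly bounded variation. Hence $\bar f\in U_\eta$ for all $f\in\mathcal P$ when $n$ is large. For the same reason, $f$ has squared $L^2$ distance $O(1/n)$ from its orthogonal projection on the step functions, whose values are $\bar f(i/n)$.

Any regression estimator $\theta'$, read as a step function, therefore has white noise risk $n^{\gamma/2-1}\mathcal R_n(\theta',\bar f)+O(1/n)$, uniformly on $\mathcal P$. Comparison with (3.2) proves (i).

Now take $f_0=Vt^k/k!$. The least squares estimator has $\mathcal R_n=O(1)$ uniformly over bounded monotone functions (Zhang (2002)) and bounded convex functions (Chatterjee (2016)). Since $U_\eta$ is uniformly bounded, (i) gives $\kappa<\infty$. □

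For the upper bound we must do without the knowledge of the mass and the boundary behavior that is built into $\mathcal G(a)$.

**Lemma 8.** *Let $n\ge3$ and $0<\epsilon<1$. In white noise of level $1$ on $[0,1]$, there is an estimator whose risk is at most*
$$(1+C\epsilon)\,\kappa\,(a+2)^\gamma+C\epsilon^{-2}\log n$$
*for all $a\le n$ and all $f\in\mathcal F(a)$.*

**Proof.** Let $k=2$. Let $\mathcal G(a_0,a_1)$ consist of the $f_\mu$ with
$$\int(1-s)\,d\mu(s)=a_0,\qquad\int s\,d\mu(s)=a_1 .$$
Reflection, followed by addition of a fixed affine function, maps this class onto $\mathcal G(a_1,a_0)$. So the two classes have the same minimax risk.

Gluing them on $[0,1]$ and $[1,2]$ gives measures of mass $2(a_0+a_1)$ and barycenter $1$. By (3.1) and Lemma 7, twice their common minimax risk is at most
$$r\big(2^{\alpha+1}(a_0+a_1)\big)\le2\kappa(a_0+a_1)^\gamma.$$

For $k=1$ we use the classes $\mathcal G(a_0)$ instead. In both cases, scaling shows that a class of mass $a'$ has minimax risk at most $(1+\epsilon)\kappa(a')^\gamma$ at noise level $\sqrt{1+\epsilon}$.

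Consider the $O(n^2)$ classes with positive integer parameters and mass at most $n+2$. They lie in the $L^2$ ball of radius $n+2$. For each class, choose an estimator with values in that ball whose maximal risk at noise level $\sqrt{1+\epsilon}$ is within $1$ of the minimax risk.

Let $P$ be the projection on polynomials of degree less than $k$, and let $Q=1-P$. Take $f\in\mathcal F(a)$ with $a\le n$. Adding atoms at $0$ and $1$ to its measure does not change $Qf$. So $Qf=Qg$ for some $g$ in one of our classes of mass at most $a+2$.

Take an $n^{-2}$-net, of size $O(n^6)$, of the polynomials of degree less than $k$ and norm at most $n+2$. Let $X$ be an observation of $f$ at noise level $\sqrt{1+\epsilon}$. Each pair of a class and a net point $p$ gives a candidate estimator, as follows:

1. Replace $PX$ by $p$ plus fresh noise of the same level.
2. Apply the estimator for the class, obtaining $\hat g$.
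3. Report $PX+Q\hat g$.

Take the class containing $g$ and the net point nearest to $Pg$. The modified observation is then within total variation distance $n^{-2}$ of an observation of $g$. Since $\|\hat g-g\|^2\le4(n+2)^2$ and $E\|PX-Pf\|^2\le4$, this candidate has risk at most $(1+\epsilon)\kappa(a+2)^\gamma+C$. Proposition 1 of the Appendix, applied to the $O(n^8)$ candidates, finishes the proof. □

**Proof of Theorem 2(ii) and (iii).** Let $t_i=(i-1)/(n-1)$. For $x\in\mathbb R^n$, let $\mathcal Ix$ interpolate the values $x_i$ at the nodes $t_i$, by the nearest value if $k=1$ and linearly if $k=2$. Then $\|\mathcal Ix\|_{L^2}^2\le\|x\|^2/(n-1)$.

The covariance operator of $\mathcal IZ$ is therefore at most $(n-1)^{-1}$ times the identity. By adding independent Gaussian noise to $\mathcal Iy$, we obtain an observation of $\mathcal I\theta$ in white noise of level $\sigma/\sqrt{n-1}$. If $f\in\mathcal F(V)$, then $\mathcal I\theta\in\mathcal F(V)$. Let $\nu$ be its $k$th derivative, a measure on $(0,1)$.

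Let $\epsilon=(\log n)^{-1/4}$, and let $m$ be the largest power of $2$ not exceeding $\log n$. Apply Lemma 8, after rescaling, on each of $m$ equal subintervals. The rescaled masses are at most $V\sqrt n/\sigma$, which is at most $n$ for large $n$. The resulting estimator $\check f$ satisfies
$$(n-1)E\|\check f-\mathcal I\theta\|_{L^2}^2\le(1+C\epsilon)\kappa\sigma^{2-\gamma}n^{\gamma/2}\Gamma_m(\nu)+C\sigma^2(\log n)^3 .$$

For $1<i<n$, let $\check\theta_i$ be the average of $\check f$ over the interval of length $1/(n-1)$ centered at $t_i$. Put $\check\theta_1=y_1$ and $\check\theta_n=y_n$. The corresponding average of $\mathcal I\theta$ is $\theta_i$ if $k=1$ and $\theta_i+\mu_i(\theta)/8$ if $k=2$. Since $\sum_i\mu_i(\theta)\le V$ and $\Gamma_m(\nu)\le V^\gamma$, we obtain
$$\mathcal R_n(\check\theta,f)\le\kappa\sigma^{2-\gamma}\Gamma_m(\nu)+o(1).\tag{3.3}$$
This holds uniformly for $f\in\mathcal F(V)$ and for $\sigma$ in compact subsets of $(0,\infty)$.

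Now apply Proposition 1 to the two estimators $\check\theta$ and $\tilde\theta$, both built for noise level $\sigma\sqrt{1+\epsilon}$. Average over all auxiliary randomness and project on $K$; neither step increases the risk. Call the result $\theta^*$. It also satisfies (3.3). The global assertion in (ii) follows from $\Gamma_m(\nu)\le V^\gamma$ and from (i) with $f_0=Vt^k/k!$.

For the local assertion, take $f_n\in\mathcal F(V)$ with $f_n\to f_0$ in $L^1$, and let $\nu_n$ be the corresponding measures. By (i), (3.3) and a diagonal argument, it suffices to show that
$$\limsup_n\Gamma_m(\nu_n)\le\Gamma(f_0).$$

The $f_n$ have uniformly bounded variation, so their interpolants also converge to $f_0$ in $L^1$. Hence $\nu_n\to\mu_0$ vaguely on $(0,1)$. Fix a power $m_0$ of $2$. For large $n$, concavity gives $\Gamma_m(\nu_n)\le\Gamma_{m_0}(\nu_n)$. Treating the two end intervals separately, we find
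$$\limsup_n\Gamma_m(\nu_n)\le\frac1{m_0}\sum_B\{m_0\mu_0(\bar B)\}^\gamma+2(Vm_0^{-\alpha})^\gamma,$$
where $B$ runs through the $m_0$ equal subintervals.

As $m_0\to\infty$, the step functions with values $m_0\mu_0(\bar B)$ converge almost everywhere to $f_0^{(k)}$. Their integrals are at most $2V$ and $\gamma<1$, so their $\gamma$th powers are uniformly integrable. The right side therefore tends to $\Gamma(f_0)$. This proves (ii).

For (iii), Proposition 2 shows that raising the noise level to $\sigma\sqrt{1+\epsilon}$ multiplies the risk of $\hat\theta$ by at most $1+\epsilon$. It does not increase $v(\theta)$. The selection cost $C\sigma^2\epsilon^{-2}=C\sigma^2\sqrt{\log n}$ is absorbed by the term $-c_0\sigma^2\log n$ in (2.2). So, for $v(\theta)\le V$ and all $n$ beyond a threshold depending on $V$,
$$R(\theta^*,\theta)\le(1+2\epsilon)(1+\epsilon)(1-c_0)R(\hat\theta,\theta).$$
This proves (iii). □

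**Corollary 2.** *For all $V>0$, $f_0\in\mathcal F(V)$ and $\eta>0$,*
$$\liminf_{n\to\infty}\ \sup_{f\in U_\eta}\mathcal R_n(\hat\theta,f)\ge\frac{\kappa\sigma^{2-\gamma}\Gamma(f_0)}{1-c_0}.$$
*In particular, least squares is not asymptotically minimax over any $\mathcal F(V)$, and it is not locally asymptotically minimax at any $f_0$ with $\Gamma(f_0)>0$.*

**Proof.** On $\mathcal F(V)$ we have $v(\theta)\le V/\sigma$. Apply Theorem 2(i) to $\tilde\theta$ and use Theorem 1. For the global statement, take $f_0=Vt^k/k!$. □

## 4. Concluding remarks and open problems

Theorems 1 and 2 settle the efficiency question for summed squared error in model (1.1). The following questions remain.

1. Our value of $c_0$ is very small, and we make no claim about the gain at practical sample sizes. What is the largest possible $c_0$, and what are $\kappa_1$ and $\kappa_2$?

2. The estimator (2.1) needs two least squares fits and a scan of the first fit. In contrast, $\theta^*$ is built from minimax rules that are not explicit. Is there a practical estimator attaining (1.3)?

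3. The invelope describes least squares at a parabola. We do not know whether parabolas are asymptotically least favorable for least squares in $\mathcal F(V)$. If they are, its minimax efficiency should be expressible through $\kappa_2$ and the second moment of the invelope's second derivative at zero.

4. Does a uniform improvement exist for the risk at a single point? Our argument balances gains and losses at different locations, so it does not answer this.

5. We expect similar results for the Grenander estimator, for convex and log-concave densities, and for $k\ge3$. The proof of Lemma 5 uses the fact that $\omega_{j,t}$ is supported near $j$, which fails for $k\ge3$.

## 5. Appendix: selection and noise scaling

Both facts below are standard, and we include proofs for completeness. The splitting device in the first is used by Nemirovski (2000).

**Proposition 1.** *Let $f$ be observed in white noise of level $\sigma$ in a separable Hilbert space, and let $0<\epsilon<1$. Suppose that $m$ possibly randomized estimators have risks $R_1(f),\dots,R_m(f)$ at noise level $\sigma\sqrt{1+\epsilon}$. Then there is an estimator whose risk at level $\sigma$ is, for every $f$, at most*
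$$(1+2\epsilon)\min_iR_i(f)+C\sigma^2\epsilon^{-2}\log(2m).$$

**Proof.** Let $X$ be the observation and $Z'$ an independent standard white noise. Then
$$X'=X+\sigma\sqrt\epsilon\,Z',\qquad X''=X-\sigma Z'/\sqrt\epsilon$$
are independent observations of $f$. Their noise levels are $\sigma\sqrt{1+\epsilon}$ and $\tau=\sigma\sqrt{1+1/\epsilon}$.

Compute the estimates $f_i$ from $X'$, and choose $j$ to minimize $\|f_j\|^2-2\langle X'',f_j\rangle$. Fix $i$, and write $L_l=\|f_l-f\|^2$. There are variables $\xi_l$, standard normal given the estimates, such that
$$L_j\le L_i+2\tau\|f_j-f_i\|\,\xi_j\le L_i+\frac\epsilon2(L_i+L_j)+\frac{4\tau^2}\epsilon\max_l\xi_l^2 .$$
Rearrange, take expectations, and use $E\max_l\xi_l^2\le C\log(2m)$. □

**Proposition 2.** *If $\mathcal C\subset\mathbb R^n$ is closed, convex and contains $0$, then $\|\Pi_{\mathcal C}(tz)\|\le t\|\Pi_{\mathcal C}z\|$ for $t\ge1$. In particular, multiplying $\sigma$ by $t\ge1$ multiplies $R(\hat\theta,\theta)$ by at most $t^2$.*

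**Proof.** Let $x=\Pi_{\mathcal C}z$ and $x'=\Pi_{\mathcal C}(tz)$. Add $t$ times $\langle z-x,x'-x\rangle\le0$ to $\langle tz-x',x-x'\rangle\le0$. This gives $\langle x'-tx,x'-x\rangle\le0$. By Cauchy–Schwarz,
$$(\|x'\|-t\|x\|)(\|x'\|-\|x\|)\le0,$$
which proves the first claim. For the second, take $\mathcal C=K-\theta$. □
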